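\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}

\title{Mistake Bounds for Dynamic Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In dynamic inference, the next observation reacts to the current estimate, but not to the quantity being estimated. The observations can therefore adapt to the unknown model only through what the learner gives away. We ask how long it takes such feedback to become as harmful as an adversary who knows the model. For every class of binary functions of Littlestone dimension $L$, we show that $O(L\log L)$ rounds suffice: some prior and transition model, both known to the learner, force any prescribed fraction below one of the optimal adversarial expected mistake bound, once $L$ is large. For some classes, $\Omega(L\log^*L)$ rounds are necessary to force even a constant fraction. We also show that weak feedback costs asymptotically half a mistake per bit of Shannon capacity, until the adversarial bound is reached. The lower bound on the loss finds an error-correcting code inside every shattered tree. The example uses a learner that occasionally acts on invented labels.
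\end{abstract}

\section{Introduction}
\subsection{Feedback in dynamic inference}
Dynamic inference \cite{Xu} is sequential estimation in which each estimate influences the next observation. Xu and Guan \cite{XG} formulate Bayesian online learning for this problem. A random parameter $W$ governs the quantity $Y_i$ given the observation $X_i$, and a known kernel generates $X_{i+1}$ from $X_i$ and the estimate $\widehat Y_i$. They obtain the optimal learning rule by dynamic programming, but do not evaluate its loss.

In their Bayesian network, every directed path from $W$ to an observation passes through an estimate. This places the problem between two familiar ones. If the kernel ignores the estimates, the observations are independent of $W$, and a class of finite VC dimension can be learned with $O(\log n)$ mistakes in $n$ rounds. If the kernel could see the true labels, it could follow them down a shattered tree and force half a mistake in each of the first $L$ rounds, where $L$ is the Littlestone dimension. In dynamic inference the kernel must find its way down the tree from the estimates alone. A learner who knows the kernel can send it into a wrong subtree by making deliberate mistakes.

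\subsection{The cost of feedback}
We ask how much loss such a kernel can force on a given class, and how quickly. The obvious defense against deliberate mistakes is repetition. To force $m$ mistakes this way, each of about $m$ instances is repeated about $m$ times, so reaching order $L$ takes order $L^2$ rounds.

Section~\ref{sec:cap} reduces this to $O(L\log L)$ rounds, with the optimal leading constant in the loss. It also accounts for the strength of the feedback. If the kernel has Shannon capacity at most $C$ as a channel from the estimate to the next observation, the worst-case Bayes loss is
\[
(1+o(1))\min\{R,\;nC/2\}
\]
under the conditions of Corollary~\ref{co:sharp}. Here $R$ is the optimal expected mistake bound against an adversary. For all classes, capacities and horizons, we determine the loss up to one logarithmic factor.

In interactive communication, coding replaces repetition at a constant-factor cost, so one might expect $O(L)$ rounds to suffice. Section~\ref{sec:slow} shows that this is false. There are classes on which, for every prior and every kernel, the optimal learner makes $O((n+L)/\log^*L)$ expected mistakes. The worst-case slowdown relative to an adversary thus lies between $\log^*L$ and $\log L$. We do not determine its exact order.

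\subsection{Relation to existing works}
The optimal adversarial mistake bound is $L$ for deterministic learners \cite{Lit} and $R$ for randomized ones \cite{FHMM}. Those lower bounds choose each instance from the preceding true labels, so they do not apply here. The lower bounds that do apply come from the transductive setting, where the instances are announced in advance \cite{BKM,HMS}. Chase, Hanneke, Moran and Shafer \cite{CHMS} show that they can be as small as $\Theta(\sqrt L)$, however long the horizon. Other intermediate settings \cite{BK,HS} restrict which instances the adversary may present, rather than what it knows. Predictions that change the data are also studied as performative prediction \cite{PZMH}.

Theorem~\ref{th:upper} carries the half-mistake-per-bit bound of Haussler, Kearns and Schapire \cite{HKS} over to observations with feedback. It uses a change of measure, as in \cite{XR}.

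Theorem~\ref{th:lower} draws on Schulman's tree codes \cite{Sch}, their random relaxation \cite{GMS}, and the backtracking walk for noisy search \cite{FRPU}. It is also related to search with lies \cite{Pel}. The difference is that no party here can encode a message. The only questions are the instances of a given class, and the answers off the true path are arbitrary. The redundancy must be placed in the prior.

The configurations used in Theorem~\ref{th:slow} are a version of the near-sunflowers of Alon and Holzman \cite{AH}. Randomizing in order to control an observer's belief is an idea from repeated games with incomplete information \cite{AM}.

\section{Overview of online learning for dynamic inference}
\subsection{Problem formulation}
We take the online problem of \cite{XG} with noiseless binary quantities and zero-one loss. A learner who knew $W$ would have no loss, so all loss is due to learning. Logarithms are to base two, $H_2$ is the binary entropy function, and $\log^*$ is the iterated logarithm.

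Let $\cH=\{h_w\}$ be a nonempty class of functions from an instance space $\mathsf U$ to $\{0,1\}$. A \emph{model} for $\cH$ consists of a finitely supported prior $P_W$, a finite observation space $\mathsf X$ with a map $u:\mathsf X\to\mathsf U$, an initial distribution $P_{X_1}$, and transition kernels $K_i$. The variables $W$ and $X_1$ are independent. In round $i$ the learner sees $X_i$, makes an estimate $\widehat Y_i\in\{0,1\}$, and then sees the label $Y_i$, where
\[
U_i=u(X_i),\qquad Y_i=h_W(U_i),\qquad X_{i+1}\sim K_i(\cdot\mid X_i,\widehat Y_i).
\]
An observation may carry state in addition to the instance $U_i$. The learner sees this state and knows the whole model. The inference loss of a strategy $\psi$ is
\[
J(\psi)=\E\Big[\sum_{i=1}^n\I\{\widehat Y_i\ne Y_i\}\Big].
\]
Its minimum is attained by the dynamic program of \cite{XG}. We may use randomized strategies to bound this minimum, since their random seed can be fixed without increasing the loss.

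\begin{definition}
The capacity of a model is the maximum over $i$ and $x$ of the Shannon capacity of the channel $\hat y\mapsto K_i(\cdot\mid x,\hat y)$. For $C\in[0,1]$, let $J_n(\cH,C)$ be the supremum of $\min_\psi J(\psi)$ over the $n$-round models for $\cH$ of capacity at most $C$.
\end{definition}
Thus $C=0$ is static inference, and $C=1$ imposes no restriction.

\subsection{Static and adversarial benchmarks}
The \emph{transductive mistake bound} $T_n$ is the least $t$ with the following property. For each sequence $u^n$, some deterministic predictor that knows $u^n$ in advance, and sees each label after predicting it, makes at most $t$ mistakes on every $h\in\cH$.

Consider a finite binary tree in which every internal node carries an instance and has two outgoing edges, labeled $0$ and $1$. The tree is \emph{shattered} if every root-to-leaf path agrees with some $h\in\cH$. The \emph{Littlestone dimension} $L$ is the supremum of the depths of complete shattered trees. The \emph{randomized Littlestone dimension} $R$ is half the supremum, over all shattered trees, of the expected length of a path chosen by fair coin tosses. It is known that $L/2\le R\le L$ \cite{FHMM}. The arguments of \cite{BKM,FHMM} give the following bounds, as recalled in Appendix~\ref{ap:basic}.

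\begin{lemma}\label{lm:basic}
For all $\cH$, $C$ and $n$, we have $T_n/2\le J_n(\cH,C)\le R$.
\end{lemma}

\section{Inference loss under a capacity constraint}\label{sec:cap}
\subsection{Upper bound}
We first bound what feedback can add to the static loss.

\begin{theorem}\label{th:upper}
In any model of capacity at most $C$, the strategy $\psi$ that outputs a most probable label under the posterior satisfies, for every $\theta\in(0,1/4]$,
\[
J(\psi)\le\frac{nC+T_n\log(1/\theta)}{2+3\log(1-\theta)}.
\]
\end{theorem}
Appendix~\ref{ap:upper} contains the proof.

\subsection{Lower bound}
We now construct a model that forces about $m/2$ mistakes. Let $m$ and $d$ be real numbers with $2\le m\le d\le 2R$, and put
\begin{equation}\label{eq:lambda}
\lambda=\frac{\log d}{\log(2d/m)}.
\end{equation}
Since $\log d=\log(2d/m)+\log(m/2)$, we have $1\le\lambda\le\log m$.

\subsubsection{A code inside a shattered tree}
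Fix $\eta\in(0,1/10]$. Define $\delta\in(0,1/2)$ by $H_2(\delta)=\eta/8$, and set
\[
q=\Big\lceil\frac2\delta\Big\rceil,\quad
s=\Big\lceil\frac{9q\lambda}{\eta^2}\Big\rceil,\quad
b=\Big\lceil\frac{\eta sd}{m}\Big\rceil,\quad
D=\Big\lfloor\frac{(1-4\eta)m}{s}\Big\rfloor,\quad
M=D(s+b).
\]
Throughout the construction, $m$ exceeds a constant depending only on $\eta$. As $s=O_\eta(\log m)$, we may assume that $D\ge\eta^{-3}$ and $sD\ge(1-5\eta)m$.

Divide the positions of a binary word of length $M$ into $D$ blocks, each with $s$ \emph{free} positions followed by $b$ \emph{check} positions. A \emph{code} prescribes each check bit as a function of all earlier bits. A \emph{code node} is a word made of a whole number of blocks that obeys the code. Its parent is obtained by deleting the last block. Code nodes will be tested on suffixes whose lengths, in blocks, belong to
\[
\mathcal G=\{\lceil\Lambda^j\rceil:j\ge0\}\cap[1,D],\qquad \Lambda=1+\frac{b}{4s}.
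\]

Suppose an instance $u_v$ is attached to every binary word $v$ of length less than $M$. We say that $h$ \emph{contradicts} a word $v$ at position $i$ if $h(u_{v_1\cdots v_{i-1}})\ne v_i$.

\begin{lemma}\label{lm:code}
There exist instances $(u_v)$, parameters $(w(z))_{z\in\{0,1\}^M}$ and a code with the following property. Let $Z$ be a uniformly random code node of length $M$, and let $W=w(Z)$. With probability at least $1-\eta$, both of the following hold.
\begin{enumerate}
\item[(a)] $h_W$ contradicts $Z$ nowhere.
\item[(b)] For every code node $v$ that is not a prefix of $Z$, there is $g\in\mathcal G$, at most the number of blocks of $v$, such that $h_W$ contradicts $v$ on at least a fraction $\delta$ of the positions in its last $g$ blocks.
\end{enumerate}
\end{lemma}
This is proved in Appendix~\ref{ap:code}. We take the law of $w(Z)$ as the prior.

\subsubsection{The observation-transition model}
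In each round the estimate is \emph{delivered} with probability $C>0$, independently of everything else, and is otherwise ignored. Let $r$ be the least odd integer with $r\ge2Cs/\eta^2$. To \emph{read} an instance, the model presents it until $r$ estimates have been delivered, and takes their majority.

The model keeps a code node $v$, initially the empty word, and repeats the following \emph{step}.
\begin{enumerate}
\item For every $g\in\mathcal G$ not exceeding the number of blocks of $v$, sample $q$ independent uniform positions in the last $g$ blocks. For each sampled position $i$, read $u_{v_1\cdots v_{i-1}}$ and compare the result with $v_i$.
\item If any comparison fails, replace $v$ by its parent.
\item Otherwise, if $v$ has fewer than $D$ blocks, append a block. Each free bit is obtained by reading the instance attached to the word built so far, and the check bits are supplied by the code.
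\end{enumerate}
The observation is the entire history of this procedure. Each transition is a randomized function of the current observation and the output of an erasure channel of capacity $C$. The model therefore has capacity at most $C$.

Let $S=\lceil(1+\eta)D\rceil$ and $N=\lfloor(1+\eta)sS\rfloor$. The next lemma, proved in Appendix~\ref{ap:walk}, says that a learner with small loss cannot keep the model from finding $Z$.

\begin{lemma}\label{lm:walk}
Suppose $n\ge m/C+6sm/\eta^2$ and $J(\psi)\le m/2$. With probability at least $1-6\eta$, property (a) holds and the model reaches $v=Z$ using at most $N$ readings, all within the $n$ rounds.
\end{lemma}

These readings expose all $sD$ free bits of $Z$, and $N$ is only slightly larger than $sD$. Almost every reading must then begin with a label that the learner cannot predict. Appendix~\ref{ap:lower} turns this into the following bound.

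\begin{theorem}\label{th:lower}
For every $\varepsilon\in(0,1/2)$ there is a constant $\kappa\ge2$ such that the following holds for every class $\cH$ and every $C\in(0,1]$. If $m,d$ are real numbers with $\kappa\le m\le d\le2R$, and
\[
n\ \ge\ \frac mC+\kappa\,m\,\frac{\log d}{\log(2d/m)},
\]
then $J_n(\cH,C)\ge(1/2-\varepsilon)m$.
\end{theorem}

\subsection{Worst-case minimum inference loss}
Write $\mu=\min\{L,nC\}$. The two theorems have the following consequences, derived in Appendix~\ref{ap:cor}.

\begin{corollary}\label{co:order}
There are absolute constants $c,c'>0$ such that, whenever $\mu\ge2$,
\[
c\Big(T_n+\frac{\mu}{\log\mu}\Big)\le J_n(\cH,C)\le c'(T_n+\mu).
\]
The factor $\log\mu$ can be removed if $n\ge\mu\log\mu$. It can also be removed if $L\ge\mu^{1+\alpha}$ for some $\alpha>0$, with $c$ then depending on $\alpha$.
\end{corollary}

\begin{corollary}\label{co:sharp}
Along any sequence of triples $(\cH,C,n)$ with $\mu\to\infty$, $\mu\log\mu=o(n)$ and $T_n=o(nC)$,
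\[
J_n(\cH,C)=(1+o(1))\min\{R,\;nC/2\}.
\]
In particular, $J_n(\cH,1)=(1-o(1))R$ whenever $L\to\infty$ and $n/(L\log L)\to\infty$.
\end{corollary}

\section{Classes for which a linear horizon is not enough}\label{sec:slow}
Corollary~\ref{co:order} leaves a gap when the feedback is strong and $n$ is close to $L$. There is no such gap for the strategy of Theorem~\ref{th:upper}. Take the uniform prior on the paths of a complete shattered tree, present each node twice, and follow the second estimate. That strategy then incurs loss at least $\frac12\min\{L,\lfloor n/2\rfloor\}$. We show that on some classes the optimal strategy does better by an unbounded factor, in every model.

\subsection{Construction of the class}
\subsubsection{Words, intervals and tables}
Fix an integer $k\ge3$, and let $\ell=k^4$. Words in this section are over the alphabet $\mathsf A=\{0,1\}^\ell$. We define $D_0=1$ and $D_j=r_jD_{j-1}$ recursively. Let $\mathcal F_j$ be the set of all maps from the words of length less than $D_j$ to $\mathsf A$, and let
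\[
r_j=4k^4|\mathcal F_{j-1}|^2,\qquad j=1,\ldots,k.
\]
We now write $N=\ell D_k$. Let $r_{k+1}$ be any integer with $r_{k+1}\ge kN$, and write $D=D_{k+1}$.

For each $j\le k$, choose a table $p_j(\alpha,\beta)\in\mathcal F_{j-1}$, indexed by $1\le\alpha<\beta\le r_j$, with the following property.
\begin{itemize}
\item[($*$)] For every $G\subseteq\{1,\ldots,r_j\}$ with $|G|\ge r_j/k^2$ and every family $(f_\beta)_{\beta\in G}$ in $\mathcal F_{j-1}$, there are $\alpha<\beta$ in $G$ with $p_j(\alpha,\beta)=f_\beta$.
\end{itemize}
Such a table exists. With $F=|\mathcal F_{j-1}|$, a uniformly random table fails with probability at most $(F+1)^{r_j}\exp(-r_j^2/(4k^4F))=((F+1)e^{-F})^{r_j}<1$. The table $p_{k+1}$, with entries in $\mathcal F_k$, is arbitrary.

A \emph{node} is a word $x$ of length $|x|<D$. A \emph{$j$-interval} is a set of lengths of the form $[iD_j,(i+1)D_j)$. For a node $x$ and an integer $0\le a<|x|$, let $j$ be least such that $a$ and $|x|$ lie in a common $j$-interval. Within it, they lie in the $(j-1)$-intervals numbered $\alpha<\beta$, say. Define
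\[
g(a,x)=p_j(\alpha,\beta)(x'),
\]
where $x'$ consists of the last $|x|\bmod D_{j-1}$ letters of $x$.

Let $x\wedge v$ denote the length of the longest common prefix of $x$ and $v$. Each word $v$ of length at most $D$ labels the nodes by
\[
\phi_v(x)=
\begin{cases}
\text{the letter of $v$ that follows $x$},&\text{if $x$ is a proper prefix of $v$},\\
g(x\wedge v,\,x),&\text{if $x$ is not a prefix of $v$},\\
(0,\ldots,0),&\text{if $x=v$}.
\end{cases}
\]
The parameters are the words $w\in\mathsf A^D$. The instances are the pairs $(x,i)$ with $x$ a node and $1\le i\le\ell$, and $h_w(x,i)$ is the $i$th bit of $\phi_w(x)$. Reading the bits of $w$ in order gives a complete shattered tree of depth $\ell D$. There are only $2^{\ell D}$ parameters, so
\[
L=\ell D=Nr_{k+1}.
\]

\subsubsection{Stars}
A set of nodes is a \emph{star} if there is a labeling $f$ of all nodes, called a center, such that for each node $x$, at most one member $v$ has $\phi_v(x)\ne f(x)$. Subsets of stars are stars. The tables ensure that every sufficiently dense set of prefixes contains a large star.

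\begin{lemma}\label{lm:star}
Let $0\le j\le k$. Any set of more than $jD_j/k^2$ prefixes of a single word, with lengths in a single $j$-interval, contains a star of $j+1$ nodes.
\end{lemma}
See Appendix~\ref{ap:star} for the proof.

For a distribution $\nu$ on parameters, let $\nu[v]$ be the mass of the words that extend $v$. We say that $\nu$ \emph{sits at} the node $v$ if $\nu[v]-\nu[va]\ge1-1/k$ for every letter $a$. In that case
\begin{equation}\label{eq:sit}
\nu\{w:\phi_w(x)\ne\phi_v(x)\}\le1/k\qquad\text{for every node }x\ne v.
\end{equation}
Indeed, if $w$ extends $v$, the two labels can differ only when $w$ and $x$ extend the same word $va$.

\subsection{An estimation strategy that invents labels}
The strategy aims for a state in which, to an outside observer, $W$ follows a mixture of $k$ distributions sitting at the nodes of a star. In that state one fixed predictor is accurate on every instance, so the learner never needs to reveal anything again.

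The strategy runs in \emph{epochs}. An epoch starts with a counter $t=0$ and a reference distribution $\nu_0$, which in the first epoch is the prior. The learner privately draws $\tau$, equal to each of $0,\ldots,N-1$ with probability $1/(kN)$, and equal to $N$ otherwise.
\begin{itemize}
\item In each round the learner outputs a most probable label under $\nu_t$. The round is \emph{active} if both labels have $\nu_t$-probability at least $1/k$. Inactive rounds cause no update.
\item After an active round the learner \emph{records} a label. If $t<\tau$, it records the true label, and the round is called \emph{genuine}. Otherwise it records a fresh draw from the label distribution under $\nu_t$. It forms $\nu_{t+1}$ by conditioning $\nu_t$ on the recorded label, and increments $t$.
\item The epoch is completed when $t=N$. Let $x_t$ be the node presented in its active round with counter $t$. The epoch is \emph{rich} if there is a set $I$ of $k$ counter values such that $\nu_t$ sits at $x_t$ for each $t\in I$, and these nodes are distinct and form a star. A fixed rule selects one such $I$. Other completed epochs are \emph{poor}.
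\item If the epoch is rich and $\tau\in I$, the learner \emph{freezes}. In all later rounds, which count as inactive, it outputs a most probable label under $\bar\nu=\frac1k\sum_{t\in I}\nu_t$. Otherwise it starts a new epoch from $\nu_\tau$.
\end{itemize}

The next two lemmas hold in every model. They are proved in Appendices~\ref{ap:belief} and~\ref{ap:active}.

\begin{lemma}\label{lm:belief}
The expected number of mistakes in inactive rounds is at most $3n/k$.
\end{lemma}

\begin{lemma}\label{lm:active}
If $n\le kL$, the expected number of active rounds is $O(L/k)$, with an absolute implied constant.
\end{lemma}

\subsection{Minimum inference loss and the required horizon}
The construction allows $k$ to be of order $\log^*L$. Appendix~\ref{ap:slow} combines this with the two lemmas.

\begin{theorem}\label{th:slow}
There is an absolute constant $c$ such that, for every integer $L\ge2$, some finite class $\cH$ of Littlestone dimension $L$ satisfies
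\[
J_n(\cH,1)\le\frac{c\,(n+L)}{\log^*L}\qquad\text{for all }n.
\]
\end{theorem}

Taking $n=L$ shows that the logarithm in Corollary~\ref{co:order} cannot in general be replaced by a constant. Together with Theorem~\ref{th:lower} for $m=d=L$ and $\varepsilon=1/4$, we obtain the following.

\begin{corollary}
Let $n^*(L)$ be the least $n$ such that $J_n(\cH,1)\ge L/4$ for every class of Littlestone dimension $L$. There are absolute constants $c,c'>0$ such that, for all large $L$,
\[
c\,L\log^*L\le n^*(L)\le c'L\log L.
\]
\end{corollary}

\appendix

\section{Proof of Lemma~\ref{lm:basic}}\label{ap:basic}
For a nonempty set $G$ of binary sequences of equal length, let $t(G)$ be the optimal deterministic mistake bound. We show by induction on the length that some distribution on $G$ forces at least $t(G)/2$ expected mistakes. Let $G_y$ be the set of continuations of the first label $y$.

If only one $G_y$ is nonempty, or if $t(G_0)\ne t(G_1)$, then predicting the harder side shows that $t(G)\le\max_y t(G_y)$. We put all the mass on that side. Otherwise $t(G)\le t(G_0)+1$, and we mix the two distributions equally. A fixed instance sequence is a model of capacity zero, so $J_n(\cH,C)\ge T_n/2$.

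For the upper bound, assume $R<\infty$. Let $\cH'$ be the subclass consistent with the past labels, and let $\cH'_y$ be its part that gives the current instance label $y$. If one part is empty, output the forced label. Otherwise, joining shattered trees under a new root gives $2R(\cH')\ge1+R(\cH'_0)+R(\cH'_1)$. The nonnegative numbers $a_y=R(\cH')-R(\cH'_y)$ therefore satisfy $a_0+a_1\ge1$. Output $1$ with probability $\min\{a_0,1\}$. When the label is $y$, the error probability is at most $a_y$. Along every run these decrements sum to at most $R$. \qed

\section{Proof of Theorem~\ref{th:upper}}\label{ap:upper}
Given $X^i$, the variables $W-\widehat Y_i-X_{i+1}$ form a Markov chain. Hence
\begin{equation}\label{eq:info}
I(W;X^n)\le\sum_{i<n}I(\widehat Y_i;X_{i+1}\mid X^i)\le nC.
\end{equation}

The kernels do not involve $W$, so the posterior given $(X^i,Y^{i-1})$ is the prior conditioned on $h_W(U_j)=Y_j$ for $j<i$. Let $p_i\le1/2$ be the posterior probability that $Y_i\ne\widehat Y_i$, and define
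\[
g_i(\widehat Y_i)=\frac{1-2\theta p_i}{1-p_i},\qquad g_i(1-\widehat Y_i)=2(1-\theta).
\]
Let $B_i$ be the guess of an optimal transductive predictor for $U^n$, given $Y^{i-1}$. Consider
\[
\Phi(W,X^n)=\prod_{i=1}^n g_i(Y_i)\,\theta^{\I\{Y_i\ne B_i\}}.
\]
The same formulas define $\Phi(w,x^n)$ for every $x^n$ and every $w$ in the support of the prior.

Fix $x^n$ and draw $W$ from the prior. Given the earlier labels, the mean of the $i$th factor is
\[
(1-2\theta p_i)+2\theta(1-\theta)p_i
\qquad\text{or}\qquad
\theta(1-2\theta p_i)+2(1-\theta)p_i,
\]
according as $B_i=\widehat Y_i$ or not. Both are at most $1$. Thus $\Phi$ has mean at most $1$ under $P_W\otimes P_{X^n}$. By the Donsker--Varadhan inequality, $\E\log\Phi\le I(W;X^n)$ under the true joint law.

For $p\in[0,1/2]$, concavity gives $-(1-p)\log(1-p)\ge p$ and $\log(1-2\theta p)\ge2p\log(1-\theta)$. Therefore
\[
\E[\log g_i(Y_i)\mid X^i,Y^{i-1}]\ge p_i\big(2+3\log(1-\theta)\big).
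\]
At most $T_n$ of the guesses $B_i$ are wrong, and $J(\psi)=\sum_i\E p_i$. So
\[
\big(2+3\log(1-\theta)\big)J(\psi)-T_n\log(1/\theta)\le\E\log\Phi\le nC,
\]
where the last step uses \eqref{eq:info}. The coefficient of $J(\psi)$ is positive for $\theta\le1/4$. \qed

\section{Proof of Lemma~\ref{lm:code}}\label{ap:code}
\paragraph{The tree.} We use the balancing argument of \cite{FHMM}. Take a shattered tree with expected path length at least $(1-\eta)d$, and let $e_v$ be the expected remaining length from a node $v$. Whenever a child has a larger value than its parent, replace the parent's subtree by the child's. The tree remains shattered, becomes smaller, and has a larger expected path length.

When this process ends, $e_v=1+(e_{v0}+e_{v1})/2\ge\max\{e_{v0},e_{v1}\}$ at every internal node, so $|e_{v0}-e_{v1}|\le2$. Along a random path, the martingale $|v|+e_v$ then has increments of size at most one. The variance of the path length is thus at most its mean $e\ge(1-\eta)d$. Since $D\le m/s\le\eta m$,
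\[
M\le(1-4\eta)m+\eta d+D\le(1-2\eta)d\le(1-\eta)e.
\]
By Chebyshev's inequality, a uniform word of length $M$ is a node of the tree with probability at least $1-1/(\eta^2e)$.

Let $u_v$ be the instance at $v$ if $v$ is an internal node, and arbitrary otherwise. Let $w(z)$ be a parameter that agrees with the path to $z$ if $z$ is a node, and arbitrary otherwise.

\paragraph{The code.} Choose the prescribed check bits independently and uniformly, one for each word that precedes a check position. Then $Z$ is uniform on $\{0,1\}^M$, so (a) fails with probability at most $1/(\eta^2e)$. Given $Z$, the function $h_W$ is fixed, and the check bits prescribed at words that are not prefixes of $Z$ are still independent and uniform. Condition on $Z$.

Fix $1\le f\le t\le D$, and consider the code nodes $v$ with $t$ blocks that first differ from $Z$ in block $t-f+1$. The first difference is at a free position. Hence all check bits in the last $f$ blocks of $v$ are prescribed at words that are not prefixes of $Z$. Choose $g\in\mathcal G$ with $g\le f<\Lambda g$, and condition also on the entire code in the first $t-g$ blocks.

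The first $t-g$ blocks of $v$ can be ch/osen in at most $2^{s(f-g)}\le2^{gb/4}$ ways. The remaining $g$ blocks are determined by the set of positions at which $h_W$ contradicts them. The number of such sets of density below $\delta$ is at most
\[
2^{H_2(\delta)g(s+b)}\le2^{gb/4},
\]
because $s+b\le2b/\eta$. Any resulting word that first leaves $Z$ at a free position of block $t-f+1$ obeys the code in its last $g$ blocks with probability $2^{-gb}$. A union bound over $t$ and $f$ shows that (b) fails with probability at most $D^22^{-b/2}$.

Since $2d/m\ge\log(2d/m)$, the definitions of $b$, $s$ and $\lambda$ give $b\ge6\log d$. The last probability is therefore at most $1/d$. For large $m$ the two failure probabilities sum to at most $\eta$, and we fix a code that does no worse than the average. \qed

\section{Proof of Lemma~\ref{lm:walk}}\label{ap:walk}
For the analysis, continue the process after round $n$ with $\widehat Y_i=Y_i$.

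\paragraph{Number of readings.} By Bernoulli's inequality,
\[
\log\Lambda\ge\frac\eta4\log\Big(1+\frac dm\Big)\ge\frac\eta8\log\frac{2d}{m}.
\]
Thus $|\mathcal G|\le1+\log D/\log\Lambda\le9\lambda/\eta$, and a step uses at most $q|\mathcal G|+s\le(1+\eta)s$ readings. The first $S$ steps use at most $N$ readings.

\paragraph{Number of rounds.} The first $N$ readings last for a sum of $Nr$ independent geometric times, each with mean $1/C$ and variance at most $1/C^2$. This sum exceeds $(1+\eta)Nr/C$ with probability at most $1/(\eta^2N)\le\eta$. We have $r/C\le1/C+6s/\eta^2$ and
\begin{equation}\label{eq:N}
(1+\eta)N\le(1+\eta)^2(1+2\eta)(1-4\eta)m\le m.
\end{equation}
Hence, except with probability $\eta$, these readings end within $n$ rounds.

\paragraph{Progress.} Let $\mathcal E$ be the event of Lemma~\ref{lm:code}. Call a step \emph{corrupt} if one of its readings returns the wrong label, and let $n_c$ be the number of corrupt steps among the first $S$. The expected number of delivered mistakes is $CJ(\psi)$, and a wrong reading requires at least $r/2$ of them. Therefore
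\[
\E[n_c]\le\frac{Cm}{r}\le\frac{\eta^2m}{2s}\le\eta^2D.
\]

Call a code node \emph{wrong} if it is not a prefix of $Z$. Call a step \emph{unlucky} if it starts at a wrong node and samples no position at which $h_W$ contradicts that node. Among the first $S$ steps, let $n_w$ count those starting at wrong nodes and $n_u$ the unlucky ones. The samples are independent of $Z$ and of the past, so property (b) gives
\[
\E[n_u\I_{\mathcal E}]\le(1-\delta)^q\,\E[n_w\I_{\mathcal E}]\le\tfrac14\E[n_w\I_{\mathcal E}].
\]

Measure distances in the tree of code nodes. Every step moves along at most one edge. On $\mathcal E$, a step that is neither corrupt nor unlucky moves one edge toward $Z$, or stays put if it is already at $Z$. The distance from $v$ to the set of prefixes of $Z$ starts at zero. It increases only in corrupt or unlucky steps, and decreases in every other step that starts at a wrong node. Consequently $n_w\le2(n_c+n_u)$ on $\mathcal E$, and the preceding display gives $\E[n_u\I_{\mathcal E}]\le\E[n_c]$.

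The initial distance to $Z$ is $D$. If $\mathcal E$ holds and $Z$ is not reached in $S$ steps, then $S-2(n_c+n_u)<D$, so $n_c+n_u>\eta D/2$. By Markov's inequality this has probability at most $4\eta$. The three failure probabilities add up to at most $6\eta$. \qed

\section{Proof of Theorem~\ref{th:lower}}\label{ap:lower}
We choose $\eta$ small in terms of $\varepsilon$, and then $\kappa$ large in terms of $\eta$. Since $s=O_\eta(\lambda)$, the horizon condition of Lemma~\ref{lm:walk} holds. Take a deterministic strategy $\psi$. We may assume $J(\psi)\le m/2$.

For $j\le N$, let $E_j$ be the indicator that the $j$th reading starts within the $n$ rounds and the learner errs in its first round. Let $\omega$ collect the delivery coins and the sampling randomness of the model. It is independent of $Z$.

The label is constant during a reading. So, round by round, $(\omega,E^N)$ determines all observations, estimates and labels up to the end of the $N$th reading or round $n$, whichever comes first. On the event of Lemma~\ref{lm:walk}, these include the true label at every free position along $Z$. By (a), starting at the root and following the true labels and the code recovers $Z$. As $Z$ is uniform on $2^{sD}$ values, Fano's inequality gives
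\[
(1-6\eta)sD-1\le I(Z;E^N\mid\omega)\le H(E^N)\le NH_2(\bar e),
\qquad \bar e=\frac1N\sum_{j\le N}\E E_j.
\]
By \eqref{eq:N}, $(1-5\eta)m\le sD\le N\le m$. Hence $H_2(\bar e)\ge1-O(\eta)$, which implies $\bar e\ge1/2-O(\sqrt\eta)$. Finally,
\[
J(\psi)\ge N\bar e\ge\big(1/2-O(\sqrt\eta)\big)m.
\]
The implied constants are absolute, so a small enough $\eta$ proves the theorem. \qed

\section{Proof of Corollaries~\ref{co:order} and~\ref{co:sharp}}\label{ap:cor}
The upper bound in Corollary~\ref{co:order} follows from $J_n\le R\le L$ and Theorem~\ref{th:upper} with $\theta=1/4$.

For the lower bounds, let $\kappa$ correspond to $\varepsilon=1/4$. In the general case and in the two special cases, respectively, take
\[
(d,m)=\Big(\mu,\frac{\mu}{2\kappa\log\mu}\Big),\qquad
\Big(\mu,\frac{\mu}{2\kappa}\Big),\qquad
\Big(\mu^{1+\alpha},\frac{\mu}{2\kappa(1+1/\alpha)}\Big).
\]
Then $m\le d\le L\le2R$. Suppose $m\ge\kappa$. We have $\lambda\le\log\mu$ in the first two cases and $\lambda\le1+1/\alpha$ in the third. Using $\mu\le nC\le n$, and $n\ge\mu\log\mu$ in the second case, both terms in the horizon condition of Theorem~\ref{th:lower} are at most $n/2$. Thus $J_n\ge m/4$. If instead $m<\kappa$, then $J_n\ge T_n/2\ge1/2\ge m/(2\kappa)$. Averaging with $J_n\ge T_n/2$ completes the proof of Corollary~\ref{co:order}.

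For Corollary~\ref{co:sharp}, Lemma~\ref{lm:basic} gives $J_n\le R$. Theorem~\ref{th:upper}, with $\theta\to0$ slowly enough, gives $J_n\le(1+o(1))nC/2$. For the lower bound, fix $\varepsilon$ and take $d=m=(1-\varepsilon)\min\{2R,nC\}$, which lies between $(1-\varepsilon)\mu$ and $2\mu$. Then $m/C\le(1-\varepsilon)n$, and eventually $m\ge\kappa$ and $\kappa m\log m\le\varepsilon n$. Apply Theorem~\ref{th:lower} and let $\varepsilon\to0$. The last assertion of the corollary uses $T_n\le2R\le2L$. \qed

\section{Proof of Lemma~\ref{lm:star}}\label{ap:star}
We use induction on $j$. A single node is a star, which settles $j=0$.

Let $j\ge1$. Let $G$ index the $(j-1)$-intervals that contain more than $(j-1)D_{j-1}/k^2$ of the given lengths. The number of prefixes is at most $|G|D_{j-1}+(j-1)D_j/k^2$, so $|G|>r_j/k^2$. By induction, each $\beta\in G$ supplies a star $\mathcal S_\beta$ of $j$ nodes, with a center $f^\beta$.

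Let $z_\beta$ be the prefix of the given word whose length is the left endpoint of interval $\beta$. Let $\mathcal T_\beta$ be the set of nodes that extend $z_\beta$ and have length in that interval. After deleting the prefix $z_\beta$, the restriction of $f^\beta$ to $\mathcal T_\beta$ is an element $f_\beta$ of $\mathcal F_{j-1}$. By ($*$), there are $\alpha<\beta$ in $G$ with $p_j(\alpha,\beta)=f_\beta$. Pick $v_0\in\mathcal S_\alpha$. We check that $\mathcal S_\beta\cup\{v_0\}$ is a star.

If $x\in\mathcal T_\beta$, then $\phi_{v_0}(x)=g(|v_0|,x)=f^\beta(x)$. So at most one member differs from $f^\beta$ at $x$.

If $x\notin\mathcal T_\beta$, then all $v\in\mathcal S_\beta$ give $x$ the same label. When $x$ does not extend $z_\beta$, that label is $\phi_{z_\beta}(x)$. When $x$ extends $z_\beta$, its length lies beyond interval $\beta$, while $x\wedge v$ lies inside it, and $g(a,x)$ is constant as $a$ ranges over that interval. Take the common label as the center at $x$. Only $v_0$ can differ from it. \qed

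\section{Proof of Lemma~\ref{lm:belief}}\label{ap:belief}
Let the \emph{record} consist of the observations, the recorded labels, the values of $\tau$ in completed epochs that did not freeze, and whether the learner has frozen. The reference distributions and all estimates are functions of the record.

We claim that within an epoch with counter $t$,
\begin{equation}\label{eq:belief}
\PP[\tau=j,\ W=w\mid\text{record}]=\PP[\tau=j]\,\nu_{\min\{t,j\}}(w).
\end{equation}
This holds at the start of an epoch if $W\sim\nu_0$ given the record. A new observation preserves it, because the inputs to the kernel are functions of the record.

Suppose an active round has instance $u$ and recorded label $y$, and let $p=\nu_t\{w:h_w(u)=y\}$. For $j>t$, the weight of $(j,w)$ becomes
\[
\PP[\tau=j]\,\nu_t(w)\,\I\{h_w(u)=y\}=p\,\PP[\tau=j]\,\nu_{t+1}(w).
\]
For $j\le t$, the weight is multiplied by $p$. Normalizing gives \eqref{eq:belief} for $t+1$. If the epoch ends without freezing, adding $\tau$ to the record gives $W\sim\nu_\tau$, as the next epoch requires. This proves the claim.

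In an inactive round within an epoch, the conditional error probability is therefore at most $1/k+\PP[\tau<N]=2/k$.

If the learner freezes, \eqref{eq:belief} shows that $\tau$ is uniform on $I$ and $W\sim\bar\nu$ given the record. Later observations preserve this law. Let $f$ be a center of the star, and fix a node $x$. At most one $t\in I$ has $x_t=x$, and at most one has $\phi_{x_t}(x)\ne f(x)$. Applying \eqref{eq:sit} to the others gives $\bar\nu\{w:\phi_w(x)\ne f(x)\}\le3/k$. A most probable label under $\bar\nu$ thus errs with probability at most $3/k$. \qed

\section{Proof of Lemma~\ref{lm:active}}\label{ap:active}
\paragraph{Reduction to poor epochs.} By \eqref{eq:belief}, each rich epoch ends in freezing with conditional probability $k/(kN)=1/N$. The learner freezes at most once, so the expected number of rich epochs is at most $N$.

Let $Q$ be the number of poor epochs with $\tau=N$. Again by \eqref{eq:belief}, the expected number of poor epochs is $\E Q/(1-1/k)$. At most one epoch is unfinished. The expected number of active rounds is therefore at most
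\begin{equation}\label{eq:active}
N+N^2+\frac{N\,\E Q}{1-1/k}.
\end{equation}
As $L\ge kN^2$, it remains to show that $N\,\E Q=O(L/k)$.

\paragraph{Novel rounds.} Number the genuine rounds $j=1,2,\ldots$ across all epochs. In the $j$th of them, let $v_j$ be the presented node, and let $v_j^+$ be a one-letter extension of $v_j$ with the largest reference mass. Given the record and the current $\tau$, the parameter $W$ has the current reference distribution, by \eqref{eq:belief}. Define
\[
A_j=\max_{i\le j}\,(W\wedge v_i^+),
\]
and let $z_j$ be the prefix of $W$ of length $A_j$. Call the round \emph{novel} if $v_j=z_j$.

The word $z_j$ can be computed from $A_1,\ldots,A_j$ and $v_1^+,\ldots,v_j^+$. It is the prefix of length $A_j$ of $v_i^+$, where $i$ is the first index with $A_i=A_j$. Moreover, $W\wedge v_j\le A_j$, so $W\wedge v_j=z_j\wedge v_j$. If the round is not novel, the definition of $\phi$ gives
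\[
\phi_W(v_j)=\phi_{z_j}(v_j).
\]

Each fixed nondecreasing sequence in $\{0,\ldots,D\}^n$ now defines a predictor for the genuine rounds. The predictor computes $z_j$ as though that sequence were $(A_j)$. It abstains if the computation is undefined or gives $z_j=v_j$, and otherwise predicts the requested bit of $\phi_{z_j}(v_j)$. There are $\binom{n+D}{D}$ such predictors. In every run, one of them predicts in exactly the non-novel genuine rounds and is never wrong.

Genuine rounds are active, so each prediction of a fixed predictor is correct with conditional probability at most $1-1/k$. The number $n_0$ of non-novel genuine rounds thus satisfies $\PP[n_0\ge t]\le\binom{n+D}{D}e^{-t/k}$. Since $n\le kL=k^5D$,
\[
\E n_0\le k\Big(1+\ln\binom{n+D}{D}\Big)=O(kD\log k).
\]

\paragraph{Good rounds.} Call a genuine round \emph{good} if it is novel and its reference distribution sits at its node. In a novel round, $W$ extends $v_j$ but not $v_j^+$. If the reference distribution does not sit at $v_j$, this has conditional probability below $1-1/k$. The expected number of such rounds is therefore at most $k\,\E n_0$. The number $n_1$ of genuine rounds that are not good satisfies
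\begin{equation}\label{eq:bad}
\E n_1\le(k+1)\,\E n_0=O(k^2D\log k)=O(L/k),
\end{equation}
because $L=k^4D$.

The nodes of good rounds are prefixes of $W$ with nondecreasing lengths. In a poor epoch, at most $D_k/k$ distinct such nodes have their lengths in any one $k$-interval, since otherwise Lemma~\ref{lm:star} would make the epoch rich. An instance is active at most once per epoch, and each node carries $\ell$ instances. A poor epoch therefore has at most $N/k$ good rounds per $k$-interval.

Now consider the $Q$ poor epochs with $\tau=N$. They contain $QN$ genuine rounds. Since the lengths are nondecreasing in time, their good rounds occupy at most $Q+r_{k+1}$ pairs consisting of an epoch and a $k$-interval. Hence
\[
QN\le(Q+r_{k+1})\frac Nk+n_1.
\]
With $Nr_{k+1}=L$ and \eqref{eq:bad}, this gives $N\,\E Q=O(L/k)$. Substituting into \eqref{eq:active} proves the lemma. \qed

\section{Proof of Theorem~\ref{th:slow}}\label{ap:slow}
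For the class of Section~\ref{sec:slow}, Lemmas~\ref{lm:belief} and~\ref{lm:active} give $J_n(\cH,1)=O((n+L)/k)$ when $n\le kL$. When $n>kL$, the same bound follows from $J_n(\cH,1)\le L$.

To bound the size of the construction, put $y=\ell D_{j-1}\ge k^4$. Then $|\mathcal F_{j-1}|\le2^{y2^y}$, so for $j\le k$,
\[
\ell D_j\le4y^2\,2^{2y2^y}\le2^{2^{2^y}}.
\]
Thus $N=N(k)$ satisfies $\log^*(kN^2)=O(k)$.

Given a sufficiently large target dimension $L$, take the largest $k$ with $kN(k)^2\le L$. Then $k=\Omega(\log^*L)$. With $r_{k+1}=\lceil L/N\rceil\ge kN$, the construction has dimension between $L$ and $2L$. Keep one hypothesis for each path of a complete shattered tree of depth $L$. This subclass has Littlestone dimension exactly $L$, and passing to a subclass cannot increase $J_n$.

For the finitely many remaining values of $L$, use $J_n\le L$ and enlarge the constant. \qed

\end{document}
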